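# Lower-Level Agnostic Hypergradients Without Repeated Sweeps or a Stored Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

In lower-level (LL) agnostic bilevel optimization, the upper-level (UL) learner can measure how the LL response moves along a chosen direction, but the hypergradient needs the *transpose* of the response Jacobian. The LeGo-BiO method of Qiu, Khanduri and Liu therefore sweeps through all $d_u$ UL coordinates in every iteration. The obvious way to reuse a sweep is to store all $d_ud_l$ Jacobian entries. We show that both costs can be cut by polynomial factors at once, for arbitrary Jacobians and with no error. Up to logarithmic factors, $M$ stored numbers and $n$ queries per hypergradient suffice whenever
$$\ln^2M+\ln^2n\ \ge\ 2\ln^2d_u+2\ln^2d_l .$$
For $d_u=d_l=d$, for example, $O(d^{1.9})$ numbers and $O(d^{0.63})$ queries suffice. Conversely, every semialgebraic scheme with $M<d_ud_l/4$ needs $\Omega(\min\{d_u,\max(d_u,d_l)^2/M\})$ queries. For $d_l=d_u^\beta$, a simultaneous polynomial saving is thus possible **if and only if $\beta<2$**. As the storage exponent approaches that of the Jacobian, both bounds give the query exponent $\min\{1,|1-\beta|\}$.

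## 1 Introduction

A bilevel problem has the form
$$\min_{x\in\mathbb R^{d_u}}\ \ell(x)=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_l}}g(x,y).$$
In the LL agnostic model of [1], the learner can differentiate $f$ but sees the LL problem only through a response map $\bar y\approx y^*$. The gradient of $\bar\ell(x)=f(x,\bar y(x))$ is
$$\nabla\bar\ell(x)=\nabla_xf+A^\top v,\qquad A=\nabla_x\bar y(x)\in\mathbb R^{d_l\times d_u},\quad v=\nabla_yf .$$
A finite difference of responses gives a product $Au$, which we call a *probe*. LeGo-BiO obtains $A^\top v$ from a *sweep* of $d_u$ probes, and [1] regards this cost as a sign of the inherent hardness of the model.

When nothing is known about $A$, one sweep is unavoidable. However, $v$ can change much faster than $A$. For a quadratic LL problem, $A$ never changes. The learner can then store some columns of $A$ and probe the others, but either its storage or its query count remains at least half of the maximum. Low-rank compression does not help for a general $A$. Requests cannot be batched either, because each $v$ depends on the preceding step.

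We ask how far this trade-off can be improved. Our contributions are as follows.

- **A construction.** We express $A^\top v$ exactly through a few probes and a small linear sketch of $A$, taken before $v$ is known. The logarithms of the two costs are the diagonals of a parallelogram with sides $\ln d_u$ and $\ln d_l$ (Theorem 4.4).
- **A normal form and a lower bound.** Every adaptive, nonlinear scheme yields an identity of the same linear type (Theorem 4.5). This leads to our lower bound and to the sharp threshold $d_l=d_u^2$ (Theorem 4.6 and Corollary 4.7).
- **An algorithm.** SkiP-BiO (Sketch-and-Probe Bilevel Optimization) repeats a sweep only when the Jacobian may have drifted, and never stores the Jacobian (Theorem 4.9).

Our lower bounds concern hypergradient evaluation, not every possible way of finding a stationary point. A gap between the bounds remains at intermediate sketch sizes. Appendix A discusses these limits.

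## 2 Related Work

**1) Response-only and Transpose-free Methods:** LeGo-BiO [1] and Bi-ZOL [2] estimate the response sensitivity afresh in each iteration. Lower bounds for linear algebra without $A^\top$ appear in [3, 4, 5], where the algorithm does not start with a sketch of its own choosing. Memory–query trade-offs are known for convex optimization with a gradient oracle [6, 7]. As in that literature, we charge only for the state carried between oracle calls.

**2) Regenerating Codes:** Recovering $v^\top A$ from a few linear functions of each row of $A$ is a form of exact repair in distributed storage. The identity
$$A^\top v=Av+(A^\top-A)v\tag{1}$$
uses one probe and $\binom d2$ stored numbers. It is the symmetry behind product-matrix codes [8]. Determinant codes [9], which are optimal for their repair problem [10], translate into $\binom{d_l-1}{k-1}$ probes and $\binom{d_l}{k+1}$ stored numbers when $d_u=\binom{d_l}{k}$. If $d_u$ is polynomial in $d_l$ and at most half a sweep is used, they save only a constant factor of storage. Our Lemma B.2 is a linear version of the cut-set bound of [11].

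**3) Sums of Squares:** Decompositions of the tensor $\delta_{i_1i_3}\delta_{i_2i_4}$ across two crossing cuts are closely related to Hurwitz's sum-of-squares problem [12]. Hrubeš [13] obtained formulas of size $O(d^{1.62})$, and [14, Theorem 35] obtained $\tilde O(d^{\sqrt2})$. That exponent and the use of integer partitions are due to [14], and the square case of our tensor decomposition should not be regarded as new. Hypergradients require unequal dimensions, with one rank below $d_u$. We prove the required version directly, using the standard four-point function of a free boson [15]. We know of no earlier use of these decompositions for transpose-free computation.

## 3 The SkiP-BiO Algorithm

The algorithm is built on a generalization of Eq. (1).

**Definition 3.1 (Splitting).** An *$(M,n)$-splitting* of size $d_l\times d_u$ consists of fixed real matrices $B_i,C_i,W_j,R_j$ such that
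$$A^\top=\sum_{i=1}^nB_iAC_i+\sum_{j=1}^M\langle W_j,A\rangle R_j\qquad\text{for all }A\in\mathbb R^{d_l\times d_u}.\tag{2}$$
Equivalently, $A^\top=\sum_iB_iAC_i$ on a subspace of codimension at most $M$.

Multiplying Eq. (2) by $v$ expresses $A^\top v$ through the $n$ probes $A(C_iv)$ and the $M$ numbers $\langle W_j,A\rangle$, which do not depend on $v$.

**Sketch.** For an anchor point $\tilde x$ and a radius $\mu>0$, let $D(u)=(\bar y(\tilde x+\mu u)-\bar y(\tilde x))/\mu$. One sweep accumulates
$$\sigma_j=\sum_{k=1}^{d_u}\langle W_je_k,D(e_k)\rangle,\qquad j=1,\dots,M.\tag{3}$$
Each column $D(e_k)$ is discarded after use.

**Hypergradient.** At $x_t$, put $v_t=\nabla_yf(x_t,\bar y(x_t))$ and accumulate
$$h_t=\nabla_xf(x_t,\bar y(x_t))+\sum_{i=1}^nB_iD(C_iv_t)+\sum_{j=1}^M\sigma_jR_jv_t .\tag{4}$$
The probes are taken at the anchor, so they refer to the same Jacobian as the sketch.

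> **Algorithm 1 (SkiP-BiO).** Input: $x_0$, $\epsilon$, $\mu$, a splitting, and the constants of Section 4.1. For $t=0,1,\dots$:
> 1. Query $\bar y(x_t)$.
> 2. If $t=0$ or $B_fL_y\|x_t-\tilde x\|>\sqrt\epsilon/8$, set $\tilde x=x_t$ and compute Eq. (3).
> 3. Compute $h_t$ by Eq. (4). If $\|h_t\|\le\frac34\sqrt\epsilon$, return $x_t$.
> 4. Set $x_{t+1}=x_t-\frac{\sqrt\epsilon}{2L}\,h_t/\|h_t\|$.

## 4 Theoretical Performance Analysis

### 4.1 Model and Assumptions

The lower bounds apply to a much wider class than splittings.

**Definition 4.1 (Scheme).** An *$(M,n)$-scheme* first stores a sketch $\sigma(A)\in\mathbb R^M$. Given only this sketch and a vector $v$, it adaptively chooses $u_1,\dots,u_n$, observes each $Au_i$, and outputs $A^\top v$. The sketch, probe and output maps are semialgebraic. Let $N(M)$ be the least $n$ for which a scheme exists.

This covers every procedure with a bounded number of arithmetic operations, root extractions and comparisons. Some regularity is necessary, since otherwise the digits of one real number could encode all of $A$.

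The next two assumptions are used only for the convergence result.

**Assumption 4.2 (UL Objective).** We have $\|\nabla_yf\|\le B_f$ everywhere, $\nabla\bar\ell$ is $L$-Lipschitz, and $\bar\ell(x_0)-\inf\bar\ell\le\Delta$.

**Assumption 4.3 (LL Response).** The response $\bar y$ is a fixed map with an $L_y$-Lipschitz Jacobian.

### 4.2 Main Results

Throughout, $\tilde O$ hides a fixed power of $\ln(d_ud_l)$.

**Theorem 4.4 (Parallelogram Trade-off).** *Let $d_u,d_l\ge2$, and let $M,n\ge1$ satisfy $\ln^2M+\ln^2n\ge2\ln^2d_u+2\ln^2d_l$. Then there is an $(\tilde O(M),\tilde O(n))$-splitting of size $d_l\times d_u$.*

The proof is in Appendix C. For square Jacobians, a sketch of size $d^m$ beats the sweep polynomially as soon as $m>\sqrt3$. The next result shows that little is lost by considering only splittings.

**Theorem 4.5 (Normal Form).** *If an $(M,n)$-scheme of size $d_l\times d_u$ exists and $n<d_u$, then an $(M,n)$-splitting of size $d_l\times(d_u-n)$ exists.*

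A splitting is symmetric in its two dimensions, although the query model is not. This symmetry gives the second inequality below.

**Theorem 4.6 (Lower Bound).** *Every $(M,n)$-scheme with $n<d_u$ satisfies*
$$M\ge\sum_{j=1}^{d_l}(d_u-jn)_+\qquad\text{and}\qquad M\ge\sum_{j=1}^{d_u-n}(d_l-jn)_+ .\tag{5}$$
*In particular, for $0<M<d_ud_l/4$,*
$$N(M)\ge\frac18\min\Big\{d_u,\ \frac{\max(d_u,d_l)^2}{M}\Big\}.$$

Both theorems are proved in Appendix D. The first inequality shows that Eq. (1) is exactly optimal for one probe. Comparing Theorems 4.4 and 4.6 gives our main conclusion.

**Corollary 4.7 (Sharp Threshold).** *Fix $\beta>0$ and $0<m<1+\beta$. Let $d_u=d$, $d_l=\lceil d^\beta\rceil$ and $M=\lceil d^m\rceil$. As $d\to\infty$,*
$$\min\{1,\,2\max(1,\beta)-m\}-o(1)\ \le\ \log_dN(M)\ \le\ \min\big\{1,\sqrt{2+2\beta^2-m^2}\big\}+o(1).$$
*Consequently:*

1. *Some $m<1+\beta$ admits a query exponent below $1$ if and only if $\beta<2$.*
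2. *As $m\uparrow1+\beta$, both exponents tend to $\min\{1,|1-\beta|\}$.*
3. *For $\beta\le1$, the two exponents differ by at most $\beta^2$ for every $m$.*

Thus, when the storage exponent is just below that of the Jacobian, the cost of a hypergradient is governed by the Jacobian's aspect ratio, capped at one sweep.

For $d_l\le d_u$, the lower bound also holds for approximate answers and arbitrary encodings.

**Theorem 4.8 (Approximate Hypergradients).** *Let $A$ have independent standard Gaussian entries. Consider a measurable, possibly randomized procedure with a sketch of $M$ bits and $1\le n\le d_u/2$ adaptive probes. Suppose its output $h$ satisfies $\mathbb E\|h-A^\top v\|^2\le\frac1{50}\mathbb E\|A^\top v\|^2$ for every $v$. Then $M\ge\min\{d_ud_l/2,\ d_u^2/(8n)\}-1$.*

Finally, the construction carries over to optimization.

**Theorem 4.9 (Convergence).** *Under Assumptions 4.2 and 4.3, run Algorithm 1 with an $(M,n)$-splitting and with $\mu$ as specified in Appendix E. It keeps $M+O(d_u+d_l)$ numbers between oracle calls. It returns $x$ with $\|\nabla\bar\ell(x)\|^2\le\epsilon$ after at most*
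$$d_u\Big(1+\frac{32B_fL_y\Delta}{\epsilon}\Big)+(n+1)\Big(1+\frac{8L\Delta}{\epsilon}\Big)$$
*response queries. If also $\nabla\ell$ is $L$-Lipschitz and $\|\bar y-y^*\|\le\delta$ everywhere, then $\|\nabla\ell(x)\|^2\le2\epsilon+16LB_f\delta$.*

For an affine response with $d_u=d_l=d$, this gives $O(d+d^{0.63}L\Delta/\epsilon)$ queries with $O(d^{1.9})$ storage. Gradient descent with one sweep per iteration has the bound $O(d+dL\Delta/\epsilon)$.

## 5 Numerical Illustration

The following table evaluates Corollary 4.7. Entries are exponents of $d_u$, so a sweep costs $1$.

| LL dimension | Full Jacobian | Sketch | Probes necessary | Probes sufficient |
|---|---|---|---|---|
| 0.2 | 1.2 | 1.10 | 0.90 | 0.94 |
| 0.5 | 1.5 | 1.40 | 0.60 | 0.74 |
| 1 | 2 | 1.90 | 0.10 | 0.63 |
| 1 | 2 | 1.99 | 0.01 | 0.20 |
| 1.5 | 2.5 | 2.45 | 0.55 | 0.71 |
| 2 | 3 | 2.99 | 1 | 1 |

The lower bound can also be exact at finite sizes. The hyper-representation task in [1] has $d_u=60{,}856$ and $d_l=850$. Applying Eq. (1) to 72 square blocks, the last one padded with zeros, uses 72 probes and $M=25{,}979{,}400$ numbers. This is about half the Jacobian. By Eq. (5), 71 probes would require $M\ge26{,}048{,}675$. Hence $N(M)=72$ at this sketch size.

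## 6 Conclusion

Exact LL agnostic hypergradients at a fixed Jacobian require neither repeated sweeps nor storage of that Jacobian. Both costs can be reduced polynomially when $d_l=d_u^\beta$ with $0<\beta<2$. Once $d_l\ge d_u^2$, the sweep of [1] is optimal up to a constant among schemes that store less than a quarter of the Jacobian. Whether the parallelogram trade-off is optimal everywhere remains open.

## References

[1] P. Qiu, P. Khanduri, and J. Liu, "Lower-level agnostic bilevel optimization," arXiv:2611.10223, 2026.

[2] Z. Jiang and S. Bolognani, "Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses," arXiv:2609.08021, 2026.

[3] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "Operator learning without the adjoint," arXiv:2401.17739, 2024.

[4] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

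[6] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[7] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[8] K. V. Rashmi, N. B. Shah, and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," arXiv:1005.4178, 2010.

[9] M. Elyasi and S. Mohajer, "Determinant codes with helper-independent repair for single and multiple failures," arXiv:1812.01142, 2018.

[10] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189, 2026.

[11] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, 2010.

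[12] P. Hrubeš, A. Wigderson, and A. Yehudayoff, "Non-commutative circuits and the sum-of-squares problem," *J. Amer. Math. Soc.*, 2011.

[13] P. Hrubeš, "A subquadratic upper bound on sum-of-squares composition formulas," *CCC*, 2024.

[14] "A refutation of #ETH via ring CSPs, and its algorithmic consequences," arXiv:2612.34699, 2026.

[15] V. Kac, *Vertex Algebras for Beginners*, 2nd ed., AMS, 1998.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] G. H. Hardy and S. Ramanujan, "Asymptotic formulae in combinatory analysis," *Proc. London Math. Soc.*, 1918.

## A Discussion

**The remaining gap.** Suppose a $d\times d$ scheme has $n\le d/2$. Substitute $A=vz^\top$ into the splitting of Theorem 4.5 and evaluate $z^\top A^\top v$. This writes $\|v\|^2\|z\|^2$ as a sum of $M+n$ products of bilinear forms, and hence of $2(M+n)$ complex squares. Halving the sweep with $M=d^m$ and $m<\sqrt2$ would therefore improve the bound of [14] for Hurwitz's problem.

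**Scope.** Theorem 4.9 saves queries only when $B_fL_y\ll L$. The coefficients in Theorem 4.4 are independent of the instance and are not counted as storage. We make no claim about their conditioning or the arithmetic cost of applying them. For $d_l\gg d_u$, exactness matters in Theorem 4.6: a random subspace embedding achieves error $\theta\|A\|\|v\|$ with constant probability from $O(d_u^2/\theta^2)$ stored numbers.

## B Supporting Lemmas

We use the fact that a semialgebraic map on a Euclidean space is smooth on a dense open set [16].

**Lemma B.1.** *For every $(M,n)$-scheme, there are a subspace $U\subseteq\mathbb R^{d_l\times d_u}$ of codimension at most $M$, a nonempty open set $\mathcal V\subseteq\mathbb R^{d_l}$, and smooth maps $u_1,\dots,u_n:\mathcal V\to\mathbb R^{d_u}$ such that, for all $E\in U$ and $v\in\mathcal V$,*
$$Eu_1(v)=\dots=Eu_n(v)=0\quad\Longrightarrow\quad E^\top v=0.\tag{6}$$

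*Proof.* Let $u_i(A,v)$ be the $i$-th probe direction, and let
$$\tau_i(A,v)=(\sigma(A),Au_1,\dots,Au_i),\qquad 0\le i\le n.$$
These maps are smooth on a nonempty open set. Rank is locally constant where it is maximal. Shrinking finitely many times, we obtain an open product $\mathcal A\times\mathcal V$ on which every $\partial_A\tau_i$ has constant rank. Fix $A_0\in\mathcal A$, and set $U=\ker\partial\sigma(A_0)$ and $u_i(v)=u_i(A_0,v)$.

Let $E$ and $v$ satisfy the premise of Eq. (6). We show by induction that $E\in\ker\partial_A\tau_i(A_0,v)$. For $i=0$, this says that $E\in U$.

Suppose it holds for some $i<n$. The constant rank theorem gives a curve through $A_0$ with velocity $E$ along which $\tau_i(\cdot,v)$ is constant. The next probe direction depends only on $\tau_i$ and $v$, so it is constant along this curve. The derivative of $Au_{i+1}$ along the curve is therefore $Eu_{i+1}(v)=0$, which completes the induction.

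For $i=n$, the same argument shows that the output $A^\top v$ is constant along a curve with velocity $E$. Hence $E^\top v=0$. ∎

This proof needs correctness only on an open set of inputs. It therefore covers randomized schemes that are semialgebraic for each seed and succeed with positive probability on each input. Indeed, by Fubini's theorem, some seed succeeds on a set of positive measure, and a semialgebraic set of positive measure has nonempty interior.

**Lemma B.2.** *Every $(M,n)$-scheme satisfies $M\ge\sum_{j=1}^{d_l}(d_u-jn)_+$.*

*Proof.* Choose a basis $v_1,\dots,v_{d_l}$ inside $\mathcal V$, with dual basis $v_j^*$. Let $Z_j$ be the orthogonal complement of $\{u_i(v_k):i\le n,\ k\le j\}$. The matrices
$$E=\sum_jv_j^*z_j^\top,\qquad z_j\in Z_j,$$
form a space of dimension at least $\sum_j(d_u-jn)_+$.

Suppose a nonzero such $E$ lies in $U$, and let $j$ be the first index with $z_j\ne0$. Every $z_k$ with $k\ge j$ lies in $Z_j$, so $Eu_i(v_j)=0$ for all $i$. Eq. (6) gives $z_j=E^\top v_j=0$, a contradiction. The space thus meets $U$ trivially, so its dimension is at most $M$. ∎

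## C Theoretical Analysis of the Construction

We build a tensor-valued polynomial, one of whose values represents transposition. Its low-order coefficients will supply the probes, and its high-order coefficients will supply the sketch.

Let $p(k)$ be the number of partitions of $k$, and put $\bar p(k)=\sum_{j=0}^kp(j)$. For variables $t=(t_1,t_2,\dots)$, give $t_k$ weight $k$. The homogeneous polynomials of weight $q$ form a space $\mathcal P_q$ of dimension $p(q)$.

Fix $q,q'\ge1$ and put $H=2q+2q'$. Take four families of variables $t^1,t^2,t^3,t^4$. Let $[\,\cdot\,]$ extract the part of a formal series having weights $q,q',q,q'$ in these families, respectively. We view that part as a tensor in $\mathcal P_q\otimes\mathcal P_{q'}\otimes\mathcal P_q\otimes\mathcal P_{q'}$. For a series in fewer families, the bracket extracts the corresponding weights.

Define
$$Q(t,t';z)=\sum_{k,l\ge1}(-1)^k(k+l-1)!\,z^{-k-l}\,t_kt'_l ,$$
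which satisfies $Q(t,t';z)=Q(t',t;-z)$. With $(z_1,z_2,z_3,z_4)=(0,a,a+b,b)$, set
$$G(a,b)=\Big[\exp\sum_{1\le r<s\le4}Q(t^r,t^s;z_r-z_s)\Big],$$
$$P(a,b)=(ab)^H(a+b)^{2q}(a-b)^{2q'}G(a,b).$$
Only finitely many terms contribute to $G$.

### C.1 The Value of the Polynomial

**Lemma C.1.** *We have $P(a,b)=\sum_{e=0}^{2H}P_e\,a^eb^{2H-e}$ for fixed tensors $P_e$. Moreover,*
$$P(1,-1)=\pm\,\Gamma_q(t^1,t^3)\,\Gamma_{q'}(t^2,t^4),$$
*where $\Gamma_q\in\mathcal P_q\otimes\mathcal P_q$ and $\Gamma_{q'}\in\mathcal P_{q'}\otimes\mathcal P_{q'}$ have invertible coefficient matrices.*

*Proof.* Each term of $G$ depends on $(a,b)$ through $\prod_{r<s}(z_r-z_s)^{-w_{rs}}$, where $w_{rs}$ is the total weight drawn from $Q(t^r,t^s;\cdot)$. These weights satisfy
$$\sum_{r<s}w_{rs}=H,\qquad w_{13}\le2q,\qquad w_{24}\le2q'.$$
We have $z_1-z_3=-(a+b)$ and $z_2-z_4=a-b$, and the other four differences are $\pm a$ or $\pm b$. Thus $P$ is a homogeneous polynomial of degree $2H$.

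At $a+b=0$, only terms with $w_{13}=2q$ survive. In these terms, the pair $13$ uses all the weight of families 1 and 3. All remaining weight must then come from the pair $24$. This gives the stated product, where $\Gamma_q(t,t')$ is the weight-$(q,q)$ part of $\exp(t^\top Jt')$ and
$$J_{kl}=(k+l-1)!=\int_0^\infty s^{k+l-1}e^{-s}\,ds,\qquad 1\le k,l\le q.$$

The matrix $J$ is a Gram matrix of linearly independent functions, so $J=T^\top T$ with $T$ invertible. Let $\phi_\alpha$ be the weight-$q$ part of the monomial $(Tt)^\alpha$. Then
$$\Gamma_q=\sum_\alpha\phi_\alpha\otimes\phi_\alpha/\alpha!.$$
The monomials $(Tt)^\alpha$ span all polynomials in $t_1,\dots,t_q$, so the $\phi_\alpha$ span $\mathcal P_q$. Hence $\Gamma_q$ is positive definite. The same argument applies to $\Gamma_{q'}$. ∎

### C.2 The Ranks of the Coefficients

The *rank across $12|34$* of a tensor is its matrix rank when factors 1 and 2 index the rows. Rank across $14|23$ is defined similarly.

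**Lemma C.2.** *Let $i,j\ge0$ be integers. Every linear combination of the $P_e$ with $e\le2i+1$ has rank at most $2\bar p(i)$ across $12|34$. Every linear combination of those with $e\ge2H-2j-1$ has rank at most $2\bar p(j)$ across $14|23$.*

*Proof.* Define $(St)_k=\sum_{l=1}^kt_l/(k-l)!$. The binomial series
$$(w-1)!\,(z\pm1)^{-w}=\sum_{r\ge0}(\mp1)^r\frac{(w+r-1)!}{r!}\,z^{-w-r}$$
gives the following identities of formal series in $1/z$:
$$Q(t,t';z+1)=Q(St,t';z),\qquad Q(t,t';z-1)=Q(t,St';z).$$
Together they imply $Q(t,t';z)=Q(St,St';z)$.

By homogeneity, $a^HG(a,1)=G(1,1/a)$. In $G(1,1/a)$, put $z=-1/a$. The pairs $14,13,24,23$ then have differences $z,z-1,z+1,z$, respectively. By bilinearity of $Q$, their contributions sum to
$$Q(\xi,\xi';z)=\sum_{k,l\ge1}(-1)^l(k+l-1)!\,a^{k+l}\xi_k\xi'_l,$$
where $\xi=t^1+St^2$ and $\xi'=t^4+St^3$. The other two pairs contribute the factors $F_{12}=\exp Q(t^1,t^2;-1)$ and $F_{34}=\exp Q(t^3,t^4;1)$, which do not depend on $a$.

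For a partition $\lambda$ of $|\lambda|$, write $\xi_\lambda=\prod_r\xi_{\lambda_r}$. Expanding the exponential gives scalars $c_{\lambda\lambda'}$ such that
$$P(a,1)=(a+1)^{2q}(a-1)^{2q'}\sum_{\lambda,\lambda'}c_{\lambda\lambda'}\,a^{|\lambda|+|\lambda'|}\,[F_{12}\xi_\lambda]\otimes[F_{34}\xi'_{\lambda'}].$$
A term contributing to $P_e$ with $e\le2i+1$ has $|\lambda|\le i$ or $|\lambda'|\le i$. Group terms of the first kind by $\lambda$, and the remaining terms by $\lambda'$. There are at most $2\bar p(i)$ groups, each of rank at most one across $12|34$.

Exchanging $a$ with $b$ and $t^2$ with $t^4$ leaves $P$ unchanged. This proves the second statement. ∎

### C.3 Proof of Theorem 4.4

Let $q,q'$ be the least integers with $p(q)\ge d_l$ and $p(q')\ge d_u$. Suppose $i+j\ge H-1$. Then every index $e$ lies in one of the two ranges in Lemma C.2. Hence $P(1,-1)=\sum_e(-1)^eP_e$ is the sum of two tensors with the ranks stated there.

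By Lemma C.1, changes of basis in factors 3 and 4 turn $P(1,-1)$ into $\delta_{i_1i_3}\delta_{i_2i_4}$. Restrict to $i_1,i_3\le d_l$ and $i_2,i_4\le d_u$. Neither operation increases the ranks, so
$$\delta_{i_1i_3}\delta_{i_2i_4}=\sum_{r=1}^{2\bar p(i)}B_r(i_2,i_1)\,C_r(i_4,i_3)+\sum_{s=1}^{2\bar p(j)}W_s(i_1,i_4)\,R_s(i_2,i_3).$$
Multiplying by $A_{i_1i_4}$ and summing over $i_1,i_4$ gives entry $(i_2,i_3)$ of Eq. (2). We have obtained a $(2\bar p(j),2\bar p(i))$-splitting.

It remains to choose $i$ and $j$. The Hardy–Ramanujan formula [17] gives $\ln p(k)=c\sqrt k-\ln k+O(1)$ for $k\ge1$, where $c=\pi\sqrt{2/3}$. Put $\Lambda=\ln\ln(d_ud_l)$ and $\rho^2=\ln^2M+\ln^2n$. Minimality of $q$ and $q'$ gives $H=O(\ln^2(d_ud_l))$ and
$$c\sqrt H\le\sqrt{2\ln^2d_l+2\ln^2d_u}+O(\Lambda)\le\rho+O(\Lambda).$$
Set $i=\lfloor H\ln^2n/\rho^2\rfloor$ and $j=\lfloor H\ln^2M/\rho^2\rfloor$. Then $i+j\ge H-1$, and
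$$c\sqrt i\le\ln n+O(\Lambda),\qquad c\sqrt j\le\ln M+O(\Lambda).$$
Since $\bar p(k)=O(He^{c\sqrt k})$ for $k\le H$, we conclude that $\bar p(i)=\tilde O(n)$ and $\bar p(j)=\tilde O(M)$. ∎

## D Theoretical Analysis of the Lower Bounds

### D.1 Proof of Theorem 4.5

Take $U$, $\mathcal V$ and $u_i$ from Lemma B.1, and let
$$\mathcal K(v)=\{E\in U:Eu_i(v)=0\text{ for all }i\}.$$
Choose $v_0\in\mathcal V$ minimizing $\dim\mathcal K(v)$. This dimension is constant near $v_0$, so the orthogonal projector $\Pi(v)$ onto $\mathcal K(v)$ is smooth there.

By Eq. (6), the linear map $E\mapsto E^\top v_0$ on $U$ factors through $E\mapsto(Eu_i(v_0))_i$. Thus there are matrices $B_i$ with
$$E^\top v_0=\sum_iB_iEu_i(v_0)\qquad\text{for all }E\in U.\tag{7}$$
Let $C_i$ be the Jacobian of $u_i$ at $v_0$.

Fix $E\in\mathcal K(v_0)$ and $w\in\mathbb R^{d_l}$. Put $E(s)=\Pi(v_0+sw)E$, and let $\dot E\in U$ be its derivative at $s=0$. Then
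$$E^\top w\overset{(a)}=-\dot E^\top v_0\overset{(b)}=-\sum_iB_i\dot Eu_i(v_0)\overset{(c)}=\sum_iB_iEC_iw.$$
Here (a) differentiates $E(s)^\top(v_0+sw)=0$, which holds by Eq. (6). Step (b) is Eq. (7), and (c) differentiates $E(s)u_i(v_0+sw)=0$. Hence $E^\top=\sum_iB_iEC_i$ on $\mathcal K(v_0)$.

Let $Z$ have $d_u-n$ orthonormal columns, all orthogonal to every $u_i(v_0)$. The matrices $A'\in\mathbb R^{d_l\times(d_u-n)}$ with $A'Z^\top\in U$ form a subspace of codimension at most $M$. For each of them, $A'Z^\top\in\mathcal K(v_0)$, and so
$$A'^\top=\sum_i(Z^\top B_i)\,A'\,(Z^\top C_i).$$
This is the required splitting. ∎

### D.2 Proof of Theorem 4.6

The first inequality is Lemma B.2. Transposing the identity supplied by Theorem 4.5 gives an $(M,n)$-splitting, and hence a scheme, of size $(d_u-n)\times d_l$. Applying Lemma B.2 to that scheme gives the second inequality.

Now let $M<d_ud_l/4$. The first inequality excludes $n=0$, and the claim is immediate if $n>d_u/2$. Otherwise put $d_*=\max(d_u,d_l)$. One of the sums in Eq. (5) has the form $\sum_{j\le k}(d_*-jn)_+$ with $kd_*\ge d_ud_l/2$. Its first $\min\{k,\lfloor d_*/(2n)\rfloor\}$ terms are each at least $d_*/2$. Since $\lfloor d_*/(2n)\rfloor\ge d_*/(4n)$,
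$$M\ge\min\Big\{\frac{d_ud_l}4,\ \frac{d_*^2}{8n}\Big\}.$$
It follows that $n\ge d_*^2/(8M)$. ∎

### D.3 Proof of Corollary 4.7

The lower bound is Theorem 4.6. For the upper bound, use either a sweep or Theorem 4.4 with a storage exponent $m'<m$, and let $m'\uparrow m$.

Item 2 follows from $2+2\beta^2-(1+\beta)^2=(1-\beta)^2$. It implies item 1 for $\beta<2$. For $\beta\ge2$, we have $2\beta-m>\beta-1\ge1$, so the exponent is $1$. Item 3 follows from
$$m+\sqrt{2+2\beta^2-m^2}\le2\sqrt{1+\beta^2}\le2+\beta^2.\qquad∎$$

### D.4 Proof of Theorem 4.8

We use a standard compression argument. Put $r=\min\{d_l,\lfloor d_u/(2n)\rfloor\}$ and $k=r(d_u-rn)$, so that
$$k\ge rd_u/2\ge\min\{d_ud_l/2,\ d_u^2/(8n)\}.$$
Run the procedure on $v=e_1,\dots,e_r$ from the same sketch. Fix its random seeds so that the expected total squared error is at most $rd_u/50\le k/25$. By Markov's inequality, this error is at most $2k/25$ with probability at least $1/2$.

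Now replace the sketch by any fixed bit string. Add probes if necessary, so that the probe directions span a space of dimension $rn$. Conditional on the responses, the outputs are fixed. By rotation invariance, applied one probe at a time, the restriction of $A$ to the orthogonal complement is still standard Gaussian. Its first $r$ rows form a standard Gaussian vector in $\mathbb R^k$.

A ball of squared radius $s$ in $\mathbb R^k$ has volume at most $(2\pi es/k)^{k/2}$, and the Gaussian density is at most $(2\pi)^{-k/2}$. The probability of total squared error at most $2k/25$ is therefore at most $(2e/25)^{k/2}\le2^{-k}$. A union bound over the $2^M$ strings gives $2^{M-k}\ge1/2$. ∎

## E Theoretical Analysis of SkiP-BiO

*Proof of Theorem 4.9.* Let $A=\nabla_x\bar y(\tilde x)$. Assumption 4.3 gives $\|D(u)-Au\|\le L_y\mu\|u\|^2/2$. Define
$$K=B_f^2\sum_i\|B_i\|\,\|C_i\|^2+B_f\sum_{j,k}\|R_j\|\,\|W_je_k\|,$$
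and choose $\mu>0$ with $KL_y\mu\le\sqrt\epsilon/4$. By Eqs. (2)–(4) and step 2 of the algorithm,
$$\|h_t-\nabla\bar\ell(x_t)\|\le\tfrac12KL_y\mu+B_fL_y\|x_t-\tilde x\|\le\sqrt\epsilon/4.\tag{8}$$
A returned point therefore satisfies $\|\nabla\bar\ell\|\le\sqrt\epsilon$.

If the algorithm takes a step, then
$$\bar\ell(x_{t+1})-\bar\ell(x_t)\overset{(a)}\le-\frac{\sqrt\epsilon}{2L}\Big\langle\nabla\bar\ell(x_t),\frac{h_t}{\|h_t\|}\Big\rangle+\frac{\epsilon}{8L}\overset{(b)}\le-\frac\epsilon{8L},$$
where (a) is smoothness and (b) uses Eq. (8) and $\|h_t\|>\frac34\sqrt\epsilon$. There are thus at most $8L\Delta/\epsilon$ steps, of total length at most $4\Delta/\sqrt\epsilon$.

If $B_fL_y=0$, the sketch is built once. Otherwise consecutive anchors are more than $\sqrt\epsilon/(8B_fL_y)$ apart, so it is rebuilt at most $32B_fL_y\Delta/\epsilon$ times. Each sketch costs $d_u$ queries and each iteration costs $n+1$, which gives the query bound. The state consists of the sketch and a constant number of vectors.

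For the last claim, let $\phi=\ell-\bar\ell$. Then $|\phi|\le B_f\delta$ and $\nabla\phi$ is $2L$-Lipschitz, so
$$\|\nabla\phi(x)\|^2\le4L\,(\phi(x)-\inf\phi)\le8LB_f\delta.$$
Hence $\|\nabla\ell(x)\|^2\le2\epsilon+16LB_f\delta$. ∎
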